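\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf The number of aggregate variables needed for consensus\\ in clustered directed networks with time-varying topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear consensus on a directed time-varying network of $n=mN$ agents split into $m$ clusters of size $N$. Each cluster is cut-balanced with ratio $K$, and its total external weight is at most $\eps$ times the smallest internal cut. At fixed size, and under further persistence and averaging hypotheses, $m$ weighted averages are known to describe the slow motion as $\eps\to0$. We ask how many are needed in the worst case when the size is not fixed. We allow any weighted averages of the initial state and any convex reconstruction, with accuracy $\delta$ in the maximum norm from slow time one onward. Fix $K>1$ and $\delta<1/2$, and set $\Lambda=\log_K(1/(\eps\ln N))$. When $\Lambda$ and $N/\Lambda$ tend to infinity, the answer lies between $(1-5\sqrt\delta-o(1))\,n/\Lambda$ and $(1+o(1))\,n/\Lambda$. If also $\ln\ln N=o(\ln(1/\eps))$, it is asymptotic to $n/\log_K(1/\eps)$, and continuous nonlinear variables do asymptotically no better. For any fixed $\eps$ and large enough $N$, some periodic weight-balanced networks need at least $(1-5\sqrt\delta)n$ averages. In contrast, time-invariant networks whose degrees are bounded relative to the smallest cut need only $O(m+n/\ln(1/\eps))$.
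\end{abstract}

\section{Introduction}

A large consensus network is much easier to analyze when each of its clusters can be replaced by a single variable. For fixed undirected graphs, this reduction is justified by singular perturbation methods \cite{CK,BA}. Martin, Mor\u{a}rescu and Ne\v{s}i\'c \cite{MMN} extended it to directed time-varying graphs. Their main hypotheses concern cuts: the two directions of every internal cut differ by a factor of at most $K$, and the external weight of a cluster is at most $\eps$ times the smallest internal cut. They obtain one aggregate variable per cluster as $\eps\to0$, the number of agents being fixed.

Since the reduction is meant for large networks, one would like to know what remains of it when $\eps$ is given and the clusters grow. One variable per cluster may then be too few, but one could still hope for a model with a few more, or better chosen, variables. This paper bounds from both sides what such models can achieve under the cut hypotheses.

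Other work on clustered networks gives convergence rates \cite{DBD} and error bounds for a chosen partition \cite{JMGBT}; see \cite{CS} for a survey. The number of slow modes of a fixed undirected graph is controlled by the eigenvalue bounds of \cite{Fr,LO}. It is also well known that directed averaging can be exponentially slow \cite{OT}, and our first example is built on that mechanism. To our knowledge, the worst-case order of a reduced model has not been determined for cut-balanced time-varying networks, where neither a spectrum nor a fixed invariant measure is available.

Our contributions, for fixed $K>1$ and fixed small accuracy, are the following.
\begin{itemize}
\item {\bf Directed links limit the reduction to a logarithmic factor.} Some time-invariant networks need about one variable for every $\log_K(1/\eps)$ agents, even if continuous nonlinear variables are allowed.
\item {\bf Time variation is a second obstruction.} For models made of weighted averages and large clusters of size $N$, the factor drops to about $\log_K(1/(\eps\ln N))$. Almost no reduction is possible once $\eps\ln N$ is large. This does not happen for time-invariant networks of bounded degree.
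\item {\bf There is no further obstruction.} Every network satisfying the cut hypotheses has a model made of weighted averages whose order asymptotically matches these lower bounds. In the second case, the match is up to a factor that tends to one as the accuracy improves.
\end{itemize}

Section~\ref{sec:prelim} states the model and the results. Section~\ref{sec:lower} constructs the examples, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:num} evaluates one bound numerically. Three auxiliary lemmas are proved in the Appendix.

\medskip\noindent
\textbf{Notation.} A matrix, possibly rectangular, is \emph{stochastic} if it is nonnegative and its rows sum to one. We write $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, $\un$ for the all-ones vector, and $u_+=\max\{u,0\}$. The relation $S\sqsubset C$ means $\emptyset\ne S\subsetneq C$.

\section{Preliminaries}\label{sec:prelim}

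\subsection{Model statement}

The set $\NN$ of $n=mN$ agents is partitioned into $m\ge2$ clusters $\C_1,\dots,\C_m$, each of size $N\ge2$. The states obey
\begin{equation}\label{eq:sys}
\dot x_i(t)=\sum_{j\in\NN}a_{ij}(t)\bigl(x_j(t)-x_i(t)\bigr),
\qquad\text{that is,}\qquad \dot x=-L(t)x,
\end{equation}
with bounded continuous weights $a_{ij}\ge0$. We split $L=L^I+L^E$ into its intra-cluster and inter-cluster parts. For $s\le t$, the fundamental matrix defined by $x(t)=\Phi(s,t)x(s)$ is stochastic. Variation of constants therefore gives, for two such systems,
\begin{equation}\label{eq:duhamel}
\|\Phi(0,t)-\Phi'(0,t)\|_\infty\le\int_0^t\|L(s)-L'(s)\|_\infty\,ds .
\end{equation}

A \emph{walker} is a Markov chain that runs backward in time and, at time $s$, jumps from $i$ to $j$ at rate $a_{ij}(s)$. If it starts from $i$ at time $t$, its law at time $s\le t$ is row $i$ of $\Phi(s,t)$.

\subsection{Framework assumptions}

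Following \cite{MMN}, let $w_{A\leftarrow B}(t)=\sum_{i\in A,j\in B}a_{ij}(t)$ and
\[
c^I(t)=\min_{k,\ S\sqsubset\C_k}w_{S\leftarrow\C_k\setminus S}(t),
\qquad
\gamma^E(t)=\max_k w_{\C_k\leftarrow\NN\setminus\C_k}(t).
\]
Let $K\ge1$ and $\eps\in(0,1)$.

\begin{assumption}\label{ass:int}
We have $\inf_tc^I(t)>0$, and $w_{S\leftarrow\C_k\setminus S}(t)\le K\,w_{\C_k\setminus S\leftarrow S}(t)$ for all $k$, $S\sqsubset\C_k$ and $t\ge0$.
\end{assumption}

\begin{assumption}\label{ass:sep}
For all $t\ge0$, $\gamma^E(t)\le\eps\,c^I(t)$.
\end{assumption}

A network satisfying both is called \emph{admissible}. From now on we use the fast time $\int_0^tc^I(s)ds$ of \cite{MMN} as the time variable. Thus $c^I\equiv1$, the slow time is $\eps t$, and one unit of slow time lasts $T=1/\eps$.

\begin{remark}\label{rem:class}
These are Assumptions 1 and 3 of \cite{MMN}. That paper also requires reciprocity and persistence of the external weights, with constants $K_E$ and $\underline a$, and a time average $A_{av}$ of the slow matrix. Our upper bounds do not use these hypotheses. Our examples have smooth weights and satisfy them with $K_E=1$, $\underline a=1/4$ and a constant slow matrix. All the bounds below therefore also hold for the class of networks in \cite{MMN}.
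\end{remark}

\subsection{Contributions}

Throughout, $\delta\in(0,1/2)$.

\begin{definition}
A \emph{reduced model} of order $r$ and accuracy $\delta$ consists of a continuous map $W:\R^n\to\R^r$ and maps $G_t:\R^r\to\R^n$ such that
\[
\|x(t)-G_t(W(x(0)))\|_\infty\le\delta
\qquad\text{whenever } t\ge T \text{ and } \|x(0)\|_\infty\le1 .
\]
It is an \emph{aggregation} if $W$ and all the $G_t$ are stochastic matrices.
\end{definition}

The maps may depend on the weights at all times, and $G_t$ includes whatever reduced dynamics is used. The model of \cite{MMN} is an aggregation of order $m$. There, $W$ takes one weighted average per cluster, and $G_t$ applies $e^{\eps tA_{av}}$ and copies each component to its cluster.

Let $R=R(m,N,K,\eps,\delta)$ be the least $r$ such that every admissible network has an aggregation of accuracy $\delta$ and order at most $r$. Define $R_c$ in the same way with general reduced models, so that $R_c\le R\le n$. For an integer $\ell\ge1$, put
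\[
r_\ell=\max\{1,\lfloor N/\ell\rfloor\},
\qquad
\kappa_\ell=\sum_{h=0}^{\ell-2}K^h .
\]

\begin{theorem}\label{th:fixed}
If $\eps K^{\ell-1}\ge12$, there is a time-invariant admissible network for which every reduced model of accuracy $\delta$ has order at least $m\,r_\ell$.
\end{theorem}

\begin{theorem}\label{th:varying}
Let $1\le\ell\le N$ and $b=\lfloor N/\ell\rfloor$, and suppose that
\begin{equation}\label{eq:large}
\ln(\delta b)\ \ge\ 13+\frac{9}{\delta\,\eps K^{\ell-1}} .
\end{equation}
There is a smooth periodic admissible network for which every aggregation of accuracy $\delta$ has order at least $(1-5\sqrt\delta)\,mb$. For $\ell=1$, this network is weight-balanced and the bound is $(1-5\sqrt\delta)\,n$.
\end{theorem}

\begin{theorem}\label{th:upper}
Let $\ell\ge2$.
\begin{enumerate}
\item[(a)] Every admissible network has an aggregation of accuracy $\delta$ and order at most
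\[
m\Bigl(r_\ell+\Bigl\lfloor17N\sqrt{\eps\kappa_\ell\,\delta^{-3}\ln N}\Bigr\rfloor\Bigr).
\]
\item[(b)] If the internal weights are constant and those of each agent sum to at most $d$ (in the units where $c^I=1$), there is also one of order at most
\[
m\Bigl(r_\ell+4N\sqrt{\kappa_\ell}\,\bigl(\eps d\,\delta^{-3}\bigr)^{1/4}\Bigr).
\]
\end{enumerate}
\end{theorem}

Choosing $\ell$ suitably brings these bounds together.

\begin{corollary}\label{cor}
Fix $K>1$ and $\delta$, and consider any sequence of parameters $(m,N,\eps)$. Write
\[
\lambda=\log_K\frac1\eps,\qquad\Lambda=\log_K\frac1{\eps\ln N}.
\]
\begin{enumerate}
\item[(i)] If $\eps\to0$ and $N/\lambda\to\alpha\in[0,\infty)\setminus\{2,3,\dots\}$, then eventually $R_c=R=m\max\{1,\lfloor\alpha\rfloor\}$.
\item[(ii)] If $\Lambda\to\infty$ and $N/\Lambda\to\infty$, then
\[
\bigl(1-5\sqrt\delta-o(1)\bigr)\frac n\Lambda\ \le\ R\ \le\ \bigl(1+o(1)\bigr)\frac n\Lambda .
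\]
If moreover $\ln\ln N=o(\lambda)$, then $R_c\sim R\sim n/\lambda$.
\item[(iii)] If $\delta<1/25$ and $N\to\infty$, then $R=o(n)$ if and only if $\eps\ln N\to0$.
\item[(iv)] Restrict the class to the networks of Theorem~\ref{th:upper}(b), with fixed $d\ge K+2$. If $\eps\to0$ and $N/\lambda\to\infty$, the worst-case order lies between $(1-o(1))\,n/\lambda$ and $(2+o(1))\,n/\lambda$, however fast $N$ grows.
\end{enumerate}
\end{corollary}

By (i), one variable per cluster suffices up to clusters of about $2\log_K(1/\eps)$ agents, and no further. Parts (iii) and (iv) separate time-varying from time-invariant networks. The examples behind (iii) also have internal degrees at most $K+2$.

\section{Networks that resist reduction}\label{sec:lower}

\subsection{Chains joined by a cycle}

Suppose that $b=\lfloor N/\ell\rfloor\ge2$. Cluster $k$ contains $b$ \emph{chains}, and chain $(k,v)$ consists of the agents $(k,v,h)$, $1\le h\le\ell$. We call $(k,v,1)$ its \emph{gate} and $(k,v,\ell)$ its \emph{core}. Given a cyclic permutation $\sigma$ of $\{1,\dots,b\}$, that is, a single cycle of length $b$, the nonzero weights are as follows.
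\begin{itemize}
\item Along a chain, $a_{(k,v,h),(k,v,h+1)}=K$ and $a_{(k,v,h+1),(k,v,h)}=1$.
\item Between gates, $a_{(k,v,1),(k,\sigma(v),1)}=1$. These are the \emph{cycle links}.
\item The $N-b\ell$ spare agents of cluster $k$, if any, form a path attached to $(k,1,1)$, with unit weights in both directions.
\item Between clusters, $a_{(k,1,1),(k+1,1,1)}=\eps/4$, with $k$ taken modulo $m$.
\end{itemize}
Links of the last two kinds are called \emph{special}. Let $L_\sigma$ be the Laplacian of this network, and put $g=K^{1-\ell}$.

\begin{lemma}\label{lem:family}
Let $L(t)$ be piecewise continuous, with values in the convex hull of the $L_\sigma$. Then $c^I\equiv1$, Assumptions~\ref{ass:int} and~\ref{ass:sep} hold, and so do the hypotheses in Remark~\ref{rem:class}. If one walker starts from each core at time $T$, the expected number of walkers at any gate is at most $g$ at all times.
\end{lemma}

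\begin{proof}
Consider first a single $L_\sigma$. The cycle links cross each internal cut equally often in both directions. The other internal links come in opposite pairs whose ratio is at most $K$. Each cluster is strongly connected by links of weight at least one, so every internal cut has weight at least one. Chain $(k,2)$ receives weight exactly one. These properties are preserved by convex combinations. The clusters form a directed cycle of weight $\eps/4$, which gives Assumption~\ref{ass:sep}, $K_E=1$ and $\underline a=1/4$.

Let $\pi$ equal $K^{h-\ell}$ at $(k,v,h)$ and $g$ at the spare agents. Then $\pi^\top L^I(t)=\pi^\top L^E=0$, because opposite links satisfy detailed balance and $\pi$ is constant on the gates. The averaging weights of \cite{MMN} are thus the normalized restrictions of $\pi$ to the clusters. They are constant, and so is the slow matrix. Finally, $\pi^\top\Phi(t,T)=\pi^\top$ and $\pi=1$ on the cores. Hence $\sum_{c\text{ core}}\Phi_{cu}(t,T)\le\pi_u=g$ for every gate $u$.
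\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
We first find $mr_\ell$ disjoint groups of agents, each containing an agent whose walker stays in the group throughout $[0,T]$ with probability at least $3/4$.

If $\lfloor N/\ell\rfloor\ge2$, take $L=L_\sigma$ and let the groups be the chains. A walker can leave a chain only through its gate, at rate at most $3$. By Lemma~\ref{lem:family}, the walker from the core does so with probability at most $3gT\le1/4$. If $\lfloor N/\ell\rfloor\le1$, take the network with chains of length one and let the groups be the clusters. A walker leaves its cluster with probability at most $\eps T/4=1/4$.

For $\xi\in\R^{mr_\ell}$ with $\|\xi\|_\infty=1$, let $x^\xi$ be the trajectory that starts at $\xi_j$ on group $j$ and at zero elsewhere. A group with $|\xi_j|=1$ gives $\|x^\xi(T)\|_\infty\ge3/4-1/4=1/2$. If the order is less than $mr_\ell$, the Borsuk--Ulam theorem, used as in \cite{DHM}, gives $\xi$ with $W(x^\xi(0))=W(-x^\xi(0))$. The model then returns the same approximation for $x^\xi(T)$ and $-x^\xi(T)$. This is impossible, since these vectors are at distance at least $1>2\delta$.
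\end{proof}

\subsection{Switching the cycle}

We now use shorter chains, which walkers leave many times, and we keep changing the cycle so that their routes rarely close up. Assume \eqref{eq:large} and put $M=\lceil gT/\delta\rceil$. Since $8\ln3<9$ and $8\ln3+\ln64<13$,
\begin{equation}\label{eq:b}
b\ge64\cdot3^{8M}/\delta .
\end{equation}
Cut $[0,T]$ into $M$ equal slots, numbered from right to left, which is the order in which walkers meet them. In slot $s$ use $L_{\sigma_s}$, where $\sigma_1,\dots,\sigma_M$ are cyclic permutations.

Let $I$ be the set of the $mb$ chains. The routes of the walkers are recorded by a digraph $\Gamma$ on $I\times\{1,\dots,M\}$, with arcs
\[
((k,v),s)\to((k,v),s+1)\quad(s<M),
\qquad
((k,v),s)\to((k,\sigma_s(v)),s).
\]
Call $i\in I$ \emph{good} if, ignoring orientations, the vertices within distance $4M$ of $(i,1)$ induce a tree. Two arcs with the same pair of endpoints count as a cycle.

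\begin{lemma}\label{lem:tree}
Under \eqref{eq:b}, the permutations can be chosen so that at most $\delta mb/2$ chains are not good.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Fix such permutations. Let $\PP$ be the set of pairs $(i,j)\in I^2$ such that $i$ is good and $\Gamma$ has a directed walk of length at most $2M$ from $(i,1)$ to $(j,M)$. A directed walk in an oriented tree is a path, so this walk is unique. Denote it by $\gamma_{ij}$. For a vertex $z$ of $\Gamma$, let $\PP_z=\{(i,j)\in\PP:z\in\gamma_{ij}\}$.

Each variable of an aggregation contributes a multiple of a product measure to the approximation of $\Phi(0,T)$. The next lemma says that a product measure carried mostly by $\PP$ must route most of its mass through a single vertex. It plays the role of the rectangle bounds for nonnegative rank \cite{Ya}.

\begin{lemma}\label{lem:rect}
Let $\mu$ be a product probability measure on $I^2$ with $\mu(\PP)\ge1-\eta$. There is a vertex $z$ such that $\mu(\PP\setminus\PP_z)\le2\eta+2\sqrt\eta$.
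\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:varying}]
Extend the switched weights with period $T$ and convolve them with a smooth probability kernel. By \eqref{eq:duhamel}, a narrow enough kernel changes $\Phi(0,T)$ by at most $\delta/5$. The smooth network is admissible by Lemma~\ref{lem:family}, and it is weight-balanced if $\ell=1$. Suppose that it has an aggregation of order $r$. We may assume $\delta\le1/25$, since the bound is otherwise trivial.

Start one walker from each core of the switched network. Let $P_{ij}$ be the probability that the walker from chain $i$ ends in chain $j$, the spare agents being counted with the first chain of their cluster. In the aggregation, keep only the rows of $G_T$ that belong to cores, and add up the columns of $W$ chain by chain. This gives stochastic matrices $G\in\R^{mb\times r}$ and $W\in\R^{r\times mb}$ with
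\begin{equation}\label{eq:PGW}
\|P-GW\|_\infty\le6\delta/5 .
\end{equation}

\emph{Step 1: most walkers follow the paths $\gamma_{ij}$.}
Call a walker \emph{regular} if it starts in a good chain, uses no special link, and makes at most $M$ jumps along cycle links. A regular walker from $i$ to $j$ traces $\gamma_{ij}$.

By Lemma~\ref{lem:family}, the expected total number of jumps along cycle links is at most $mb\,gT\le\delta Mmb$. So, in expectation, at most $\delta mb$ walkers make more than $M$ of them. A walker's first special link starts from a gate $(k,1,1)$. Hence the expected number of walkers that use one is at most $2m\,gT\le2m\delta M\le\delta mb/2$.

Let $P'_{ij}\le P_{ij}$ be the probability that walker $i$ is regular and ends in chain $j$. Then $P'$ vanishes outside $\PP$. Together with Lemma~\ref{lem:tree}, the estimates above give
\begin{equation}\label{eq:loss}
\sum_{i,j}(P_{ij}-P'_{ij})\le2\delta mb .
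\end{equation}

\emph{Step 2: little mass passes through each vertex.}
We claim that
\begin{equation}\label{eq:through}
\sum_{(i,j)\in\PP_z}P'_{ij}\le1+\delta
\qquad\text{for every } z=((k,v),s).
\end{equation}
A regular walker passing through $z$ either is in chain $(k,v)$ when slot $s$ begins, or enters it along a cycle link during that slot. The expected number of entries is at most $gT/M\le\delta$.

For the first possibility, delete the special links. This can only increase the probability of a trajectory that avoids them. In the resulting network, the expected number of walkers at $(k,v,h)$ depends only on $h$ and on time. Indeed, this holds initially, and the cycle links have no net effect on such a distribution. Every chain therefore holds one walker in expectation, which proves \eqref{eq:through}.

\emph{Step 3: counting the variables.}
Both $P$ and $GW$ are stochastic, so \eqref{eq:PGW} gives $\sum_{i,j}((GW)_{ij}-P_{ij})_+\le0.6\,\delta mb$. With \eqref{eq:loss},
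\[
\sum_{i,j}\bigl((GW)_{ij}-P'_{ij}\bigr)_+\le2.6\,\delta mb .
\]
Write $GW=\sum_{a=1}^r\nu_a\mu_a$, where $\nu_a$ is the sum of column $a$ of $G$ and $\mu_a$ is a product probability measure. Then $\sum_a\nu_a=mb$. Choose $\theta_{ij}\in[0,1]$, vanishing outside $\PP$, such that $\theta_{ij}(GW)_{ij}=\min\{(GW)_{ij},P'_{ij}\}$. Put $\eta_a=1-\sum_{i,j}\theta_{ij}\mu_a(i,j)$. Then
\[
\mu_a(\PP)\ge1-\eta_a,
\qquad
\sum_a\nu_a\eta_a\le2.6\,\delta mb .
\]
For each $a$, Lemma~\ref{lem:rect} and \eqref{eq:through} give a vertex $z$ with
\[
\nu_a\bigl(1-3\eta_a-2\sqrt{\eta_a}\bigr)
\le\nu_a\sum_{(i,j)\in\PP_z}\theta_{ij}\mu_a(i,j)
\le\sum_{(i,j)\in\PP_z}P'_{ij}\le1+\delta .
\]
Summing over $a$ and using the concavity of the square root, we obtain
\[
(1+\delta)\,r\ge\bigl(1-7.8\,\delta-2\sqrt{2.6\,\delta}\bigr)mb .
\]
Hence $r/(mb)\ge1-8.8\,\delta-2\sqrt{2.6\,\delta}$, which is at least $1-5\sqrt\delta$ for $\delta\le1/25$.
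\end{proof}

\section{Aggregation of arbitrary admissible networks}\label{sec:upper}

The idea is to replace the dynamics of a cluster, during one short window, by a random map in which every agent copies the state of some agent. Cut-balance forces this map to have a small range. An entropy argument shows that the replacement is harmless in a typical window.

\subsection{Random copying inside a cluster}

Consider one isolated cluster $\C$, with fundamental matrix $\Phi$. At time $s$, give each agent its own name as a label. Afterwards, agent $i$ copies the label of agent $j$ at the points of a Poisson process of intensity $a_{ij}(t)$, independently over the pairs $(i,j)$. This is the voter model \cite{HL}. Let $F_{s,t}(i)$ be the label of $i$ at time $t$, and let $Z_{s,t}$ be the number of distinct labels. The probabilities of holding a given label solve \eqref{eq:sys}, so
\begin{equation}\label{eq:dual}
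\mathbb P\bigl(F_{s,t}(i)=j\bigr)=\Phi_{ij}(s,t).
\end{equation}

Following the number of holders of a label is a classical device; see \cite[Proposition~4]{BFGJK}. It was combined with a bound on cut ratios in \cite{AN}, and the geometric weights below are close to those of \cite{HT}.

\begin{lemma}\label{lem:voter}
Under Assumption~\ref{ass:int} with $c^I\equiv1$, for every $\ell\ge2$ and $t>s$,
\[
\int_s^\infty\E\,(Z_{s,\tau}-r_\ell)_+\,d\tau\le N\kappa_\ell,
\qquad
\E Z_{s,t}\le r_\ell+\frac{N\kappa_\ell}{t-s}.
\]
\end{lemma}

\begin{proof}
Let $\Delta_u=0$ for $u\ge\ell$, and $\Delta_u=1+K\Delta_{u+1}$ for $1\le u<\ell$. Put $f(u)=\Delta_1+\dots+\Delta_u$, so that $f(0)=0$ and $f(1)=\kappa_\ell$.

Let $S$ be the set of holders of one label, and suppose that $u=|S|$ satisfies $0<u<N$. Then $u$ increases by one at rate $U=w_{\C\setminus S\leftarrow S}$ and decreases by one at rate $D=w_{S\leftarrow\C\setminus S}$. Since $U\le KD$ and $D\ge1$, the drift of $f(|S|)$ is
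\[
U\Delta_{u+1}-D\Delta_u\le-D(\Delta_u-K\Delta_{u+1})\le-1_{\{u<\ell\}} .
\]
The sizes $0$ and $N$ are absorbing, and $f\ge0$. By Dynkin's formula, the expected time during which $0<|S|<\min\{\ell,N\}$ is at most $\kappa_\ell$.

At any time, at most $r_\ell$ labels have $\min\{\ell,N\}$ holders or more. Summing over the $N$ labels gives the first inequality. The second follows because $Z_{s,\tau}$ is nonincreasing in $\tau$.
\end{proof}

For constant weights, this lemma yields a small set of agents that every walker reaches quickly. The random set used in the proof is the root set of the random forests of Avena and Gaudilli\`ere \cite{AG}.

\begin{lemma}\label{lem:hit}
Suppose in addition that the weights of $\C$ are constant, and let $\theta>0$. There is a nonempty set $B\subseteq\C$ with $|B|\le r_\ell+2N\sqrt{\kappa_\ell/\theta}$ whose mean hitting time from every agent is at most $\theta$.
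\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Construction of the aggregate variables}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Put $T_0=\delta/(4\eps)$ and $\eta=\delta/2$. Since $\|L^E\|_\infty\le2\eps$, \eqref{eq:duhamel} shows that removing the external links changes $\Phi(0,T_0)$ by at most $\eta$. It is enough to approximate the fundamental matrix of each isolated cluster over $[0,T_0]$, within $\eta$, by a product $G^kW^k$ of stochastic matrices. Indeed, $W=\operatorname{diag}(W^k)$ and $G_t=\Phi(T_0,t)\operatorname{diag}(G^k)$ then form an aggregation of accuracy $\delta$. In the rest of the proof, $\Phi$ and $L$ refer to one isolated cluster.

\emph{Part (a).}
Let $p\ge1$ be an integer. Put $t_a=aT_0/p$ and $F_a=F_{t_{a-1},t_a}$, and let $\phi_v(t)$ be row $v$ of $\Phi(0,t)$. For $1\le a\le p$,
\[
\phi_i(T_0)=\sum_v\Phi_{iv}(t_a,T_0)\,\phi_v(t_a),
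\qquad
\phi_v(t_a)=\E\,\phi_{F_a(v)}(t_{a-1}),
\]
where the second identity comes from \eqref{eq:dual}. We approximate $\phi_i(T_0)$ by
\[
\sum_v\Phi_{iv}(t_a,T_0)\,\phi_{F_a(v)}(t_{a-1}).
\]
As $i$ varies, these are convex combinations of the same $Z_{t_{a-1},t_a}$ probability vectors. The error in the $1$-norm is at most
\[
e_{i,a}=\sum_v\Phi_{iv}(t_a,T_0)\,\bigl\|\phi_{F_a(v)}(t_{a-1})-\phi_v(t_a)\bigr\|_1 .
\]

We bound these errors by telescoping an entropy, as is done in correlation rounding \cite{RT}. Let $H$ be the Shannon entropy, with natural logarithms, and set
\[
h_i(t)=\sum_v\Phi_{iv}(t,T_0)\,H(\phi_v(t)).
\]
Then $h_i(0)=0$ and $h_i(T_0)\le\ln N$. A random probability vector $\phi$ satisfies $H(\E\phi)-\E H(\phi)=\E\,\mathrm{KL}(\phi\,\|\,\E\phi)$, where $\mathrm{KL}$ is the relative entropy. With the inequalities of Pinsker and Jensen, this gives
\[
h_i(t_a)-h_i(t_{a-1})
=\sum_v\Phi_{iv}(t_a,T_0)\,\E\,\mathrm{KL}\bigl(\phi_{F_a(v)}(t_{a-1})\,\big\|\,\phi_v(t_a)\bigr)
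\ge\tfrac12\,\E\,e_{i,a}^2 .
\]
Therefore $\sum_a\E\,e_{i,a}^2\le2\ln N$.

Now choose $a$ uniformly at random. By Markov's inequality, $e_{i,a}>\eta$ has probability at most $2\ln N/(p\eta^2)$. For each agent $i$ for which this happens, add $\phi_i(T_0)$ to the list of probability vectors, so that its row is represented exactly. Taking the list as the rows of $W^k$, we obtain a stochastic factorization with error at most $\eta$. By Lemma~\ref{lem:voter}, its expected order is at most
\[
r_\ell+N\Bigl(c_1p+\frac{c_2}{p}\Bigr),
\qquad
c_1=\frac{\kappa_\ell}{T_0},\quad c_2=\frac{2\ln N}{\eta^2}>1 .
\]
If $c_1\le c_2$, take $p=\lceil\sqrt{c_2/c_1}\rceil$. Some realization then has order at most $r_\ell+3N\sqrt{c_1c_2}$. If $c_1>c_2$, this quantity exceeds $N$ and the trivial factorization suffices. Finally, $c_1c_2=32\,\eps\kappa_\ell\delta^{-3}\ln N$ and $3\sqrt{32}<17$. Since the order is an integer, (a) follows.

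\emph{Part (b).}
Take $B$ from Lemma~\ref{lem:hit} with $\theta=\eta\sqrt{T_0/d}$. Let $G^k_{iu}$ be the probability that the walker from $i$ first meets $B$ at $u$. Let $W^k$ consist of the rows of $e^{-T_0L}$ indexed by $B$. Dynkin's formula gives $\|G^k(f|_B)-f\|_\infty\le\theta\|Lf\|_\infty$ for every vector $f$. Hence
\[
\|G^kW^k-e^{-T_0L}\|_\infty\le\theta\,\|Le^{-T_0L}\|_\infty .
\]
Write $L=d(\mathrm{Id}-Q)$ with $Q$ stochastic. Let $(p_j)$ be the Poisson law of mean $dT_0$, with $p_{-1}=0$. Then $Le^{-T_0L}=d\sum_j(p_j-p_{j-1})Q^j$, and
\[
\sum_j|p_j-p_{j-1}|=\sum_jp_j\Bigl|1-\frac j{dT_0}\Bigr|\le(dT_0)^{-1/2}.
\]
The error is thus at most $\theta\sqrt{d/T_0}=\eta$. Since $\theta=\frac14\sqrt{\delta^3/(\eps d)}$, the bound on $|B|$ gives (b).
\end{proof}

\begin{remark}
The theorem also yields a reduced consensus dynamics on finite horizons. Apply it with accuracy $\delta/h$ on $h$ consecutive intervals of length $T$, obtaining $\Phi((a-1)T,aT)\approx G_{(a)}W_{(a)}$. The discrete-time consensus system $y(a+1)=W_{(a+1)}G_{(a)}y(a)$, started at $y(1)=W_{(1)}x(0)$, satisfies $\|x(aT)-G_{(a)}y(a)\|_\infty\le\delta\|x(0)\|_\infty$ for $a\le h$, because the errors add. For fixed $h$, the asymptotic upper bounds of Corollary~\ref{cor} are unchanged.
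\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{th:fixed} applies with $\ell_0=1+\lceil\log_K(12/\eps)\rceil$. When $\Lambda\to\infty$, apply Theorem~\ref{th:upper}(a) with $\ell_1=\lfloor\Lambda-3\log_K\Lambda\rfloor$, for which $\eps\kappa_{\ell_1}\ln N\le\Lambda^{-3}/(K-1)$. This gives
\begin{equation}\label{eq:sandwich}
m\,r_{\ell_0}\le R_c\le R\le m\bigl(r_{\ell_1}+\lfloor O(N\Lambda^{-3/2})\rfloor\bigr),
\qquad \ell_0\sim\lambda,\quad\ell_1\sim\Lambda .
\end{equation}

In (i), we have $\Lambda\sim\lambda$ and $N=O(\Lambda)$, so the last term eventually vanishes. The result follows because $u\mapsto\max\{1,\lfloor u\rfloor\}$ is constant near $\alpha$.

In (ii), \eqref{eq:sandwich} gives the upper bound. It also gives $R_c\sim R\sim n/\Lambda$ whenever $\lambda=\Lambda+\log_K\ln N\sim\Lambda$. This covers the last assertion, and all terms of the sequence with $N<\Lambda^3$. For the other terms, take $\ell_2=1+\lceil\Lambda+\log_K(36/\delta)\rceil$. Eventually $b\ge\sqrt N$, while the right side of \eqref{eq:large} is at most $13+\frac14\ln N$. So Theorem~\ref{th:varying} applies and gives the lower bound.

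In (iii), if $\eps\ln N\to0$, then \eqref{eq:sandwich} gives $R/n\le1/N+O(1/\Lambda)\to0$. Otherwise, $\Lambda$ stays below a constant $\Lambda_0\ge0$ along a subsequence. Define $\ell_2$ with $\Lambda_0$ in place of $\Lambda$. Theorem~\ref{th:varying} then bounds $R/n$ away from zero along that subsequence.

In (iv), the networks of Theorem~\ref{th:fixed} have internal degrees at most $K+2$, which gives the lower bound. For the upper bound, use Theorem~\ref{th:upper}(b) with $\ell=\lfloor\lambda/2-3\log_K\lambda\rfloor$. The resulting order is at most $mr_\ell+O(n\lambda^{-3/2})$, for every $N$.
\end{proof}

\section{Numerical illustration}\label{sec:num}

The first obstruction appears at moderate sizes. Take two clusters, $K=2$ and $\eps=10^{-3}$. Theorem~\ref{th:fixed} applies with $\ell=15$. Clusters of $30$ agents may therefore require $4$ variables in total, and clusters of $1500$ agents may require $200$. Lowering $\eps$ to $10^{-6}$ gives $\ell=25$ and still leaves $120$. For clusters of $1500$ agents, two variables cannot be guaranteed unless $\eps<12\cdot2^{-749}$. The second obstruction concerns much larger networks, since \eqref{eq:large} with $\ell=1$ requires $N$ to be exponential in $1/(\delta\eps)$.

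\section{Conclusion}

Under the cut hypotheses of \cite{MMN} with $K>1$, and at small fixed accuracy, the guaranteed reduction by weighted averages is about a factor $\log_K(1/(\eps\ln N))$, as long as this factor is large and much smaller than $N$. Our examples have sparse clusters, so a better guarantee must rest on further hypotheses, such as the density of the internal graphs. Two questions remain open. We do not know whether Theorem~\ref{th:varying} extends to models with signed coefficients, nor whether the factor $2$ in Corollary~\ref{cor}(iv) can be removed.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Choose the $\sigma_s$ independently and uniformly among the cyclic permutations, and fix a chain $(k,v)$. The degrees of $\Gamma$ are at most four, so the ball of radius $4M$ around $((k,v),1)$ has fewer than $V=2\cdot3^{4M}$ vertices. Explore it breadth first. At each of its vertices $((k,v'),s)$, reveal $\sigma_s(v')$ and $\sigma_s^{-1}(v')$, unless they are already known. This takes at most $2V$ queries.

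If $u<b-1$ arcs of $\sigma_s$ are known, they split $\{1,\dots,b\}$ into $b-u$ directed paths. The next answer is uniform among the appropriate ends of the $b-u-1$ other paths. Each answer is thus uniform on at least $b-2V$ values, of which at most $2V$ have been seen. By \eqref{eq:b}, the probability that some answer has already been seen is at most
\[
\frac{4V^2}{b-2V}\le\frac{8V^2}{b}\le\frac\delta2 .
\]
If every answer is new, the revealed arcs form a tree on the indices seen. Replacing each index $v'$ by the path $((k,v'),1),\dots,((k,v'),M)$ gives a tree that contains the subgraph induced by the ball. The chain is then good. So the expected number of chains that are not good is at most $\delta mb/2$, and some choice of permutations achieves this bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
We may assume that $\mu(\PP)=1-\eta>0$. Write $\mu=\alpha\otimes\beta$, and let $A_j=\{i:(i,j)\in\PP\}$ and $B_i=\{j:(i,j)\in\PP\}$. By concavity,
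\[
\sum_{(i,j)\in\PP}\alpha_i\beta_j\bigl(1-\beta(B_i)\bigr)
=\sum_i\alpha_i\,\beta(B_i)\bigl(1-\beta(B_i)\bigr)\le\eta(1-\eta).
\]
The same bound holds with $1-\alpha(A_j)$ in place of $1-\beta(B_i)$ on the left. Hence there is a pair $(i_0,j_0)\in\PP$ for which $A=A_{j_0}$ and $B=B_{i_0}$ satisfy $\mu(A\times B)\ge1-2\eta$.

Write $\gamma=\gamma_{i_0j_0}=(z_0,\dots,z_h)$, and let $i\in A$ and $j\in B$. The paths $\gamma_{ij_0}$ and $\gamma_{i_0j}$, and $\gamma_{ij}$ if it exists, lie within distance $4M$ of $(i_0,1)$. They therefore lie in one tree. So $\gamma_{ij_0}$ meets $\gamma$ in a final segment $(z_{u(i)},\dots,z_h)$, and $\gamma_{i_0j}$ meets it in an initial segment $(z_0,\dots,z_{w(j)})$.

If $u(i)>w(j)$, the tree path from $(i,1)$ to $(j,M)$ runs backward along part of $\gamma$, so $(i,j)\notin\PP$. Such pairs have total mass at most $\eta$. If $u(i)\le w(j)$, follow $\gamma_{ij_0}$ to $z_{u(i)}$, then $\gamma$ to $z_{w(j)}$, and then $\gamma_{i_0j}$. This is a directed walk in the tree, so it equals $\gamma_{ij}$ whenever $(i,j)\in\PP$.

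Let $e\ge0$ be the least index with $\alpha\{i\in A:u(i)>e\}\le\sqrt\eta$. Then $\beta\{j\in B:w(j)<e\}\le\sqrt\eta$. This is clear if $e=0$. Otherwise $\alpha\{i\in A:u(i)\ge e\}>\sqrt\eta$, and the product of the last two masses is at most $\eta$. Every pair in $\PP\cap(A\times B)$ with $u(i)\le e\le w(j)$ belongs to $\PP_{z_e}$. The other pairs of $\PP$ have mass at most $2\eta+2\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
The facts about the random set $B$ below are due to \cite{AG}; we include their short proofs. Let $L$ be the Laplacian of the cluster, and let $L_{B^c}$ be its principal submatrix outside $B$. For $q>0$, draw $B\subseteq\C$ with probability
\[
q^{|B|}\det L_{B^c}\big/\det(q\,\mathrm{Id}+L).
\]
The empty set has probability zero. For nonempty $B$, the matrix $L_{B^c}$ is a nonsingular M-matrix. The vector $h_B$ of mean hitting times equals $L_{B^c}^{-1}\un$ outside $B$ and vanishes on $B$.

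Let $L^{(i)}$ be $L$ with column $i$ replaced by $\un$. Apply Cramer's rule to $(q\,\mathrm{Id}+L)^{-1}\un=\un/q$ and expand along the diagonal:
\[
\frac{\det(q\,\mathrm{Id}+L)}{q}
=\sum_{B\not\ni i}q^{|B|}\det L^{(i)}_{B^c}
=\det L^{(i)}+\sum_{B\ne\emptyset}q^{|B|}\det(L_{B^c})\,h_B(i).
\]
Letting $q\to0$ shows that $\det L^{(i)}\ge0$. Hence $\E\,h_B(i)\le1/q$ for every $i$.

By \eqref{eq:dual}, $\operatorname{tr}e^{-tL}$ is the expected number of fixed points of $F_{0,t}$, which is at most $\E Z_{0,t}$. Differentiating the normalizing constant and using Lemma~\ref{lem:voter}, we get
\[
\E|B|=q\operatorname{tr}(q\,\mathrm{Id}+L)^{-1}
=\int_0^\infty qe^{-qt}\operatorname{tr}e^{-tL}\,dt\le r_\ell+qN\kappa_\ell .
\]
Add to $B$ every agent with $h_B(i)>\theta$. All mean hitting times of the enlarged set are at most $\theta$. Its expected size is at most $r_\ell+qN\kappa_\ell+N/(q\theta)$. Taking $q=(\kappa_\ell\theta)^{-1/2}$ completes the proof.
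\end{proof}

\end{document}
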